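# Near Optimal Dimensionality Reductions by Random Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a trigonometric polynomial with $k$ unknown frequencies among $1,\dots,n$. It is well known that $k\,\mathrm{polylog}\,n$ random samples approximately preserve the norms of all such polynomials. We ask what survives when the number of samples drops to about $k$, where the classical estimates lose a factor exponential in $k$. We show that $(1+\varepsilon)k$ random samples preserve all of these norms simultaneously within a factor of $\exp((\varepsilon^{-1}\log n)^{O(1)})$. Hence $(2+\varepsilon)k$ samples, of polylogarithmically many bits each, determine every $k$-sparse polynomial to high accuracy. The number of samples is optimal up to the factor $1+\varepsilon$, and a loss polynomial in $n$ is in general unavoidable. The result extends to distances to affine subspaces in arbitrary point sets. Part of the method also shows that the volume preserving reduction of Magen and Zouzias can be realized, in the same dimension, by a Gaussian matrix with polylogarithmically many nonzero entries per column. Sign matrices cannot realize it.

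## 1 Introduction

The Johnson–Lindenstrauss lemma [10] preserves the distances among $n$ points in $O(\varepsilon^{-2}\log n)$ dimensions. Magen [13] showed that with $k$ times as many dimensions one also preserves the volumes of $k$-point sets and the distances to their affine hulls. Magen and Zouzias [14] found that for volumes $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$ dimensions are enough. Thus a Gaussian projection keeps all small simplices far from degenerate in a dimension well below $k\log n$. Their proof uses the exact law of Gaussian determinants, and they asked whether sign matrices or fast transforms can do the same.

The basic fast transform is Fourier sampling, and the basic point set is the standard basis. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and for $c\in\mathbb C^n$ let

$$f_c(t)=\sum_{x=1}^n c_x\,e(xt).$$

Let $t_1,\dots,t_d$ be independent and uniform in $[0,1)$, and let $F$ be the $d\times n$ matrix with entries $e(xt_i)$. The question is how close to dependent $k$ columns of $F$ can be.

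For $d\ge k\,\mathrm{polylog}\,n$, every $k$ columns are nearly orthogonal. This is the restricted isometry property [4,19,20], now known for $d$ of order $k\log^2k\log n$ [3,9]. For $d=O(k)$ the columns are almost surely independent, but the bounds obtained from the Turán–Nazarov inequality [16] deteriorate exponentially in $k$. We know of no better bound in this range. For samples in arithmetic progression, as in Prony's method, the exponential loss is real. Indeed, if $2\le k\le n^{1/3}$, Dirichlet's theorem gives a polynomial $z(z^x-z_0^x)^{k-1}$ that is $n^{-\Omega(k)}$ at all $O(k)$ sample points. We show that random samples do not suffer this loss.

**Theorem 1 (Main theorem).** *Let $n\ge4$, $1\le k\le n$, $0<\varepsilon\le1$ and $d\ge(1+\varepsilon)k$. With probability at least $1-2n^{-2}$, every $c\in\mathbb C^n$ with at most $k$ nonzero entries satisfies*

$$\max_{i\le d}|f_c(t_i)|\ \ge\ \exp\!\big(-(C\varepsilon^{-1}\ln n)^{37}\big)\,\|c\|,$$

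*where $C$ is an absolute constant.*

We have not optimized the exponent. Apply the theorem to differences of $k$-sparse vectors. It follows that one set of $\lceil(2+\varepsilon)k\rceil$ samples, each read to $b+(\varepsilon^{-1}\log n)^{O(1)}$ bits, determines every $k$-sparse $c$ in the unit ball to within $2^{-b}$.

Random phases transfer the result to arbitrary point sets, much as random signs do in the theorem of Krahmer and Ward [11].

**Theorem 2.** *Let $n,k,\varepsilon$ be as above and $d=\lceil(1+\varepsilon)k\rceil$. Let $\Theta$ be diagonal, with independent entries uniform on the unit circle. For any $n$-point set $P\subset\mathbb R^n$, with probability at least $1-3n^{-2}$,*

$$\exp\!\big(-(C\varepsilon^{-1}\ln n)^{38}\big)\|v\|\le\|F\Theta v\|\le2n\|v\|$$

*for all $S\subseteq P$ with $|S|\le k$ and all $v$ in the real span of $S-S$.*

In particular, the distance from any point to the affine hull of $k-1$ others is preserved within these factors. The map $F\Theta$ takes $O(n\log^2n)$ arithmetic operations, by fast multipoint evaluation.

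The last step of our proof also applies to the sparse Gaussian matrices of Ailon and Chazelle [1]. At a suitable density it leads to the full guarantee of [14], with no Hadamard preconditioning.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $\;C\varepsilon^{-3}\ln^7n\le\Delta\le d\le n$ and $d\ge Ck/\varepsilon$. Let $X$ be a $d\times n$ matrix whose entries are independent, distributed as $\mathcal N(0,1/\Delta)$ with probability $\Delta/d$ and zero otherwise. For any $n$-point set $P\subset\mathbb R^n$, with probability $1-O(1/n)$, all $S\subseteq P$ with $2\le|S|\le k$ satisfy*

$$(1-\varepsilon)^{|S|-1}\mathrm{vol}(S)\le\mathrm{vol}(XS)\le(1+\varepsilon)^{|S|-1}\mathrm{vol}(S).$$

If the dimension in [14] is below $C\varepsilon^{-3}\ln^7n$, their dense matrix already has that few entries per column. So their dimension is always attainable with a column sparsity that does not depend on $k$. By contrast, restricted isometries with the optimal number of rows need column sparsity $\Omega(k\log(n/k))$ when $k\le n/\mathrm{polylog}\,n$ [17].

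As for lower bounds, Theorem 1 clearly needs $d\ge k$. A standard counting argument, given in the Appendix, shows that a matrix with bounded entries and $O(k)$ rows loses a factor $n^{\Omega(1)}$ when $2\le k\le n^{o(1)}$. It also shows that a sign matrix collapses some simplex unless $d=\Omega(k\log(n/k)/\log k)$. This answers the question of [14] about $\pm1$ vectors in the negative. See [5] for thresholds for random signs, and [2] for a stronger lower bound for subsampled Hadamard matrices.

The difficulty in Theorem 1 is that a union bound over the $\binom nk$ supports is not available. A single sparse polynomial can be tiny outside a short arc, and the samples miss that arc with probability far above $n^{-k}$. We proceed in three steps.

1. We show that a sparse polynomial cannot be tiny at all sample points *together with its first polylogarithmically many derivatives*.
2. We show that the polynomials that are tiny in this stronger sense outside a set $J$ of samples have few approximate supports. The logarithm of their number is proportional to $|J|$ rather than to $k$.
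3. We expose the samples in $J$. Most of them would have to lie extremely close to a root, and this is unlikely enough to pay for the reduced union bound.

Several ingredients are borrowed. Splitting a spectrum into bands is standard for sparse Fourier transforms [8], and our filters come from Newman's approximation of $|x|$ [18]. Nazarov [16] removes frequencies by differential operators and bounds logarithmic derivatives. Lemma 7 is a sample compression argument [12] applied to a basis of maximum volume. Theorem 2 uses the familiar division into compressible and spread vectors [21].

Other works treat one fixed set of frequencies with $O(k\log k)$ random samples [7], Vandermonde matrices with separated nodes [15], and Gaussian volume preservation in very low dimension [22].

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for Euclidean and operator norms. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. For $S\subseteq[n]$, the complement is $\bar S$, the restriction of $c$ to $S$ is $c_S$, and $\mathbb C^S$ is the space of vectors supported on $S$. The volume of $j+1$ points is the $j$-dimensional volume of their convex hull. We often use that a disc of radius $\rho$ contains at most a $\rho$ fraction of the unit circle.

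In proving Theorem 1 we may discard samples and then increase $\varepsilon$. So we assume that $d=(1+\varepsilon)k$ and $1/n\le\varepsilon\le1$. Put

$$\Lambda=\lceil C_0\varepsilon^{-1}\ln n\rceil,\qquad r=\Lambda^6,\qquad B=\exp(\Lambda^7),\qquad M=\Lambda^{15},\qquad g=\Lambda^{29},$$

where $C_0$ is a large absolute constant. Then $B\ge(n\Lambda)^{50r}$, and we use this without comment to absorb smaller factors into a power of $B$.

The first $r$ derivatives of $f_c$ at $t_i$, starting with its value, are recorded up to constants by

$$A_ic=\Big(\sum_x x^jc_x\,e(xt_i)\Big)_{0\le j<r}\in\mathbb C^r .$$

They appear only in the analysis. Let $Ac=(A_ic)_{i\in[d]}$, and for $J\subseteq[d]$ let $E_Jc=(A_ic)_{i\notin J}$. All these maps have norm at most $\sqrt{drn}\,n^r\le B$.

**Definition 1.** *$U(S,J)\subseteq\mathbb C^S$ is the span of the eigenvectors, with eigenvalue less than $B^{-2}$, of the form $\|E_Jc\|^2$ on $\mathbb C^S$.*

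This subspace depends only on the samples outside $J$. The distance from $c_S$ to it is at most $B\|E_Jc_S\|$. Therefore every $c\in\mathbb C^n$ satisfies

$$\mathrm{dist}(c,U(S,J))\le3B^2\max\{\|c_{\bar S}\|,\|E_Jc\|\}.\tag{1}$$

We use the restricted isometry property in the following form.

**Theorem 4 (Theorem 12.31, [6]).** *Let $0<\delta<1$ and $d\ge C\delta^{-2}s\ln^4n$. With probability at least $1-n^{-\ln^3n}$, every $s$-sparse $v$ satisfies $\big|\frac1d\|Fv\|^2-\|v\|^2\big|\le\delta\|v\|^2$.*

Let $\mathcal R$ be this event for $s=\lceil k/\Lambda^4\rceil$ and $\delta=\varepsilon/8$. If $s=1$ it holds surely. Otherwise $s\le2k/\Lambda^4$ and Theorem 4 applies. Hence $\Pr[\mathcal R]\ge1-n^{-2}$. Sections 3 and 4 are deterministic and assume $\mathcal R$.

## 3 A Sparse Polynomial Is Detected by Its Derivatives

The event $\mathcal R$ concerns only $s$ frequencies at a time. However, from $A_ic$ we can compute $\sum_xq(x)c_xe(xt_i)$ for any polynomial $q$ of degree less than $r$. We choose $q$ so that one band of $s$ frequencies dominates.

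**Lemma 1.** *Let $S\subseteq[n]$ with $|S|\le4k$. Split $S$, in increasing order, into $b\le4\Lambda^4$ nonempty bands $S_1,\dots,S_b$ of size at most $s$. There are polynomials $q_1,\dots,q_b$ of degree less than $r$, each with coefficients of total modulus at most $(7n)^r$, such that for $x\in S_a$ and $a'\ne a$,*

$$|q_a(x)|\ge1\qquad\text{and}\qquad|q_{a'}(x)|\le n^{-3}|q_a(x)|.$$

*Proof.* For $j<b$ let $\alpha_j=\max S_j+\frac12$, and put

$$p_j^{\pm}(x)=\prod_{l=1}^{\lceil\log_2n\rceil+1}\big(2^l\pm2(x-\alpha_j)\big)^{\lceil3\ln n\rceil}.$$

For $x\in[n]$ the number $y=2(x-\alpha_j)$ is odd and $|y|<2n$. So every factor is a nonzero integer.

If $y>0$, all the ratios $|2^l-y|/(2^l+y)$ are below $1$, and the one with $2^{l-1}\le y<2^l$ is at most $1/3$. Thus $|p_j^-(x)|\le n^{-3}|p_j^+(x)|$ for $x>\alpha_j$. For $x<\alpha_j$ the same holds with the signs exchanged.

Let $q_a=\prod_{j<a}p_j^+\prod_{a\le j<b}p_j^-$. At $x\in S_a$, the product $q_a$ takes the larger factor for every $j$, while $q_{a'}$ takes the smaller one at least once. Finally, $q_a$ has $O(\Lambda^4\ln^2n)<r$ linear factors, each with coefficients of total modulus at most $7n$. □

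**Lemma 2.** *If $|S|\le4k$ and $J\subseteq[d]$, then*

$$\dim U(S,J)\le\frac{|S|\,|J|}{(1+\varepsilon/2)k}.$$

*In particular, taking $J=\emptyset$,*

$$\|Ac\|\ge\|c\|/B\qquad\text{for every $4k$-sparse }c.\tag{2}$$

*Proof.* Use the bands of Lemma 1. On $\mathbb C^{S_a}$ the form $\frac1d\sum_{i\in J}|f_v(t_i)|^2$ has trace $|S_a||J|/d$. Let $Z_a$ be the span of its eigenvectors with eigenvalue at most $1-\varepsilon/4$. Then $Z_a$ has codimension at most $|S_a||J|/((1-\varepsilon/4)d)$. By $\mathcal R$,

$$\frac1d\sum_{i\notin J}|f_v(t_i)|^2\ge\frac\varepsilon8\|v\|^2\qquad(v\in Z_a).$$

For $c\in\mathbb C^S$ put $v^a=(q_a(x)c_x)_{x\in S_a}$ and $v=\sum_av^a$, so that $\|v\|\ge\|c\|$. Let $Z$ consist of those $c$ with $v^a\in Z_a$ for all $a$. Since $(1-\varepsilon/4)d\ge(1+\varepsilon/2)k$, the codimension of $Z$ in $\mathbb C^S$ obeys the claimed bound. It remains to show that $Z\cap U(S,J)=\{0\}$.

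Let $0\ne c\in Z$, and choose $a$ with $\|v^a\|^2\ge\|v\|^2/n$. Since $\varepsilon\ge1/n$, some $i\notin J$ has $|f_{v^a}(t_i)|\ge\|v\|/(3n)$. The other bands contribute little, because

$$\sum_{x\notin S_a}|q_a(x)c_x|\le n^{-3}\sqrt n\,\|v\|\le\frac{\|v\|}{8n}.$$

Hence

$$(7n)^r\|A_ic\|\ \ge\ \Big|\sum_xq_a(x)c_x\,e(xt_i)\Big|\ \ge\ \frac{\|c\|}{5n}.$$

So $\|E_Jc\|\ge\|c\|/B$, and $c\notin U(S,J)$. □

## 4 Concentrated Polynomials Have Few Supports

Fix a nonempty $J\subseteq[d]$, and write $E=E_J$ and $D=r|J|$. By (2), a sparse vector with $Ec\approx0$ is determined by $D$ complex numbers. This gives roughly $B^{2Dh}$ approximate supports at precision $B^{-h}$, which is too many for us. Our goal is to divide the coefficient of $h$ by $M$.

The saving comes from adding vectors. Suppose that each vector of a family has only $k/M$ unknown frequencies. Then a sum of $M$ of them is still sparse, so the same crude count covers all $M$-tuples at once.

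**Lemma 3.** *Let $|S|\le2k$, $\rho\ge\theta>0$ and $m\in\{1,M\}$. Let $\mathcal X_m$ be the set of vectors $c$ that have at most $k/m$ nonzero entries outside $S$ and satisfy $\|c_{\bar S}\|\le\rho$ and $\|Ec\|\le\theta$. There is a family of at most*

$$2n\,(3B\rho/\theta)^{2D/m}$$

*sets $T$, each of size at most $|S|+k$, such that every $c\in\mathcal X_m$ has $\|c_{\bar T}\|\le B^2\theta$ for one of them.*

*Proof.* First let $m=1$. Let $\Pi$ be the orthogonal projection onto $(A\mathbb C^S)^\perp$. Let $Y$ be the image under $\Pi$ of the $D$-dimensional coordinate space belonging to $J$. For $c\in\mathcal X_1$, the vector $\Pi Ac$ has norm at most $B\rho$ and lies within $\theta$ of its orthogonal projection $y(c)$ onto $Y$.

Take a maximal subset of $\mathcal X_1$ whose points $y(c)$ are more than $\theta$ apart. By comparing volumes, it has at most $Q=(3B\rho/\theta)^{2D}$ elements. For each $c\in\mathcal X_1$, some element $c'$ satisfies $\|\Pi A(c-c')\|\le3\theta$. This means that $\|A(c-c'-z)\|\le3\theta$ for some $z\in\mathbb C^S$. The vector $c-c'-z$ is $4k$-sparse. So (2) gives

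$$\|c_{\bar T}\|\le3B\theta\qquad\text{for }T=S\cup\mathrm{supp}\,c'.\tag{3}$$

Call this family of at most $Q$ sets $\mathcal T$. It settles the case $m=1$.

Now let $m=M$. For $c\in\mathcal X_M$ put $N(c)=\{x:|c_x|>3BMn\theta\}$. Given $c^1,\dots,c^M\in\mathcal X_M$, let $\hat c=\frac1M\sum_j\xi_jc^j$, where the $\xi_j$ are independent and uniform on the unit circle. Always $\hat c\in\mathcal X_1$.

If $x\in N(c^j)$ and the other phases are fixed, the inequality $|\hat c_x|\le3B\theta$ confines $\xi_j$ to a disc of radius less than $1/n$. So for some choice of phases, $|\hat c_x|>3B\theta$ on all of $\bigcup_jN(c^j)$. By (3), this union lies in a single member of $\mathcal T$.

Let $\mathcal F$ be any collection of sets of the form $N(c)$. We have just shown that

$$|\mathcal F|^M\le\sum_{T\in\mathcal T}\big|\{N\in\mathcal F:N\subseteq T\}\big|^M.$$

Thus some $T$ contains at least a $Q^{-1/M}$ fraction of the members of $\mathcal F$. There are at most $2^n$ sets $N(c)$, so a greedy choice covers all of them with $\lceil nQ^{1/M}\rceil$ members of $\mathcal T$. Finally, $N(c)\subseteq T$ implies $\|c_{\bar T}\|\le3BMn^{3/2}\theta\le B^2\theta$. □

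To iterate this lemma we must keep the sets from growing. Say that $S$ *captures $c$ at level $\theta$* if $S\subseteq\mathrm{supp}\,c$ and $\|c_{\bar S}\|\le\theta$.

**Lemma 4.** *Let $|T|\le3k$ and $\theta>0$. There is a family of at most $(4n+1)^{2D}$ sets such that every $c$ with $\|c_{\bar T}\|\le\theta$ and $\|Ec\|\le\theta$ is captured at level $B^3\theta$ by one of them.*

*Proof.* By (1), $c$ lies within $\theta'=3B^2\theta$ of some $u\in U(T,J)$. Let $S$ be the set of $x$ with $\max\{|\mathrm{Re}\,u_x|,|\mathrm{Im}\,u_x|\}>\theta'$. Then $c_x\ne0$ on $S$, and $|c_x|\le3\theta'$ off $S$. So $S$ captures $c$ at level $3\sqrt n\,\theta'\le B^3\theta$.

By Lemma 2, $U(T,J)$ has real dimension at most $6|J|\le2D$. The set $S$ is determined by which of $4n$ fixed open halfspaces contain $u$. There are at most $\sum_{j\le2D}\binom{4n}{j}\le(4n+1)^{2D}$ such patterns. □

**Lemma 5.** *Let $h$ be an integer with $0\le h\le2\Lambda g$, and let*

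$$W(J,h)=\{c:\ c\text{ is $k$-sparse},\ \|c\|\le1,\ \|E_Jc\|\le B^{-h-6}\}.$$

*There is a family of at most $B^{D(30M+2h/M)}$ sets such that every $c\in W(J,h)$ is captured at level $B^{-h-1}$ by one of them.*

*Proof.* Given $c\in W(J,h)$, we construct its set in stages and count the choices made. A stage starts with an integer $a\le h$ and a set $S$ that captures $c$ at level $B^{-a}$. In particular $|S|\le k$. Initially $a=0$ and $S=\emptyset$.

Let $a'\in[a,h]$ be the largest integer such that at most $k/M$ entries of $c$ have modulus in $(B^{-a'},B^{-a}]$. The stage has three steps.

(i) Let $\tilde c$ be the restriction of $c$ to $S\cup\{x:|c_x|>B^{-a'}\}$. It has at most $k/M$ nonzero entries outside $S$. Also $\|c-\tilde c\|\le\sqrt nB^{-a'}$, and so $\|E\tilde c\|\le B^{2-a'}$. Apply Lemma 3 to $\tilde c$ with $m=M$, $\rho=B^{2-a}$ and $\theta=B^{2-a'}$. We get a set $T$ with $|T|\le2k$ and $\|c_{\bar T}\|\le B^{5-a'}$. It is one of at most $2n(3B^{1+a'-a})^{2D/M}$ sets.

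(ii) Apply Lemma 3 to $c$, with $T$ in place of $S$, $m=1$, $\rho=B^{5-a'}$ and $\theta=B^{-a'-6}$. We get a set $T'$ with $|T'|\le3k$ and $\|c_{\bar T'}\|\le B^{-a'-4}$. It is one of at most $2n(3B^{12})^{2D}$ sets.

(iii) Apply Lemma 4 to $T'$ with $\theta=B^{-a'-4}$. We get a set that captures $c$ at level $B^{-a'-1}$. It is one of at most $(4n+1)^{2D}$ sets.

If $a'=h$ we stop. Otherwise the next stage starts with $a'+1$ and the set from (iii). In that case more than $k/M$ entries have modulus in $(B^{-a'-1},B^{-a}]$. These ranges are disjoint, so there are at most $M$ stages.

Each family used depends on $c$ only through the earlier choices. There are at most $(h+1)^M\le B^M$ possible sequences of values $a'$. For a fixed sequence, a stage involves at most $B^{28D+2D(a'-a)/M}$ choices, and the differences $a'-a$ sum to at most $h$. Multiplying gives the bound. □

## 5 Proof of the Main Theorem

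It remains to pass from derivatives to values. Here we use that the samples have a continuous distribution.

**Lemma 6.** *For fixed $u\in\mathbb C^n$ and $0<\kappa<1$,*

$$\Pr\big[\|A_iu\|>(2nr/\kappa)^r\,|f_u(t_i)|\big]\le n\kappa .$$

*Proof.* Assume $u\ne0$, and let $p(z)=\sum_xu_xz^x$. With probability at least $1-n\kappa$, the point $z=e(t_i)$ is at distance at least $\kappa$ from every root of $p$.

If $|\omega|\le\kappa/(2n)$ then $|z\exp(\omega)-z|\le\kappa/n$. Factoring $p$ therefore gives

$$|p(z\exp\omega)|\le(1+1/n)^n|p(z)|\le3|p(z)|.$$

The $j$-th entry of $A_iu$ is the $j$-th derivative of $p(z\exp\omega)$ at $\omega=0$. By Cauchy's estimate its modulus is at most $3\,j!\,(2n/\kappa)^j|p(z)|$. Thus $\|A_iu\|\le3\sqrt r\,(2nr/\kappa)^{r-1}|p(z)|$, which suffices. □

The next lemma extends such an estimate from one vector to a subspace. It costs one sample per dimension and needs no net.

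**Lemma 7.** *Let $U$ be a real or complex vector space of dimension $m\le n$, and let $|I|\ge m$. For $i\in I$, let $(\phi_i,\|\cdot\|_i)$ be independent random pairs, each consisting of a linear functional and a seminorm on $U$. Suppose that $\Pr[\|u\|_i>H|\phi_i(u)|]\le p\le1/n$ for every fixed $u$ and $i$. Then*

$$\Pr\Big[\exists u\in U:\ \min_{i\in I}\|u\|_i>nH\max_{i\in I}|\phi_i(u)|\Big]\le2^{|I|}(np)^{|I|-m}.$$

*Proof.* Let $I_0\subseteq I$, and suppose that $(\phi_a)_{a\in I_0}$ are linearly independent. From these functionals alone, construct a basis of $U$ that consists of vectors $u_a$ dual to them and a basis of their common kernel. Call $i\notin I_0$ *exceptional* if some vector $u$ of this basis has $\|u\|_i>H|\phi_i(u)|$.

By independence, all $i\notin I_0$ are exceptional with probability at most $(np)^{|I|-m}$. So, outside an event of the stated probability, every such $I_0$ has an index $i\notin I_0$ that is not exceptional.

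Choose $I_0$ to index a basis of $\mathrm{span}\{\phi_i:i\in I\}$ of maximum volume, and take such an $i$. By Cramer's rule, $\phi_i$ is a combination of the $\phi_a$ with coefficients of modulus at most $1$. So $|\phi_i(u_a)|\le1$, and $\phi_i$ vanishes on the common kernel. As $i$ is not exceptional, $\|u_a\|_i\le H$ and $\|\cdot\|_i$ vanishes on that kernel. Hence every $u\in U$ satisfies

$$\|u\|_i\le H\sum_{a\in I_0}|\phi_a(u)|\le nH\max_{a\in I}|\phi_a(u)|.\qquad\square$$

*Proof. (of Theorem 1)* Let $\mathcal S(J,h)$ be a smallest family of sets of size at most $k$ that captures all of $W(J,h)$ at level $B^{-h-1}$, with ties broken by a fixed rule. It depends only on the samples outside $J$. Put $\kappa=B^{-g/(2r)}$ and $H=(2nr/\kappa)^r$. Then $nH\le B^{1+g/2}$ and $n^2\kappa\le B^{-g/(3r)}$.

Suppose that $\mathcal R$ holds and that some $k$-sparse unit vector $c$ satisfies

$$|f_c(t_i)|\le B^{-(\Lambda+1)g}\qquad\text{for all }i.\tag{4}$$

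The sets $J_j=\{i:\|A_ic\|>B^{-jg}\}$ increase with $j$, and $J_1\ne\emptyset$ by (2). Since $(1+\varepsilon/4)^\Lambda>d$, some $j\in[\Lambda]$ has $|J_{j+1}|\le(1+\varepsilon/4)|J_j|$. Put $I=J_j$, $J=J_{j+1}$ and $h=(j+1)g-7$.

We have $\|E_Jc\|\le\sqrt dB^{-(j+1)g}\le B^{-h-6}$, so $c\in W(J,h)$. By (1), there are $S\in\mathcal S(J,h)$ and $u\in U(S,J)$ with $\|c-u\|\le3B^{1-h}$. For $i\in I$ it follows that

$$|f_u(t_i)|\le B^{10-(j+1)g}\qquad\text{and}\qquad\|A_iu\|\ge\tfrac12B^{-jg}.$$

Consequently

$$\min_{i\in I}\|A_iu\|>nH\max_{i\in I}|f_u(t_i)|\quad\text{for some }S\in\mathcal S(J,h),\ u\in U(S,J).\tag{5}$$

Now fix $j\in[\Lambda]$ and sets $I\subseteq J$ with $1\le w=|J|\le(1+\varepsilon/4)|I|$. Let $\mathcal G$ be the event that

$$|\mathcal S(J,h)|\le B^{34\Lambda^{21}w}\qquad\text{and}\qquad\dim U(S,J)\le\frac w{1+\varepsilon/2}\ \text{ for all }|S|\le k.$$

Since $r(30M+2h/M)\le34\Lambda^{21}$, Lemmas 2 and 5 show that $\mathcal R$ implies $\mathcal G$. Unlike $\mathcal R$, the event $\mathcal G$ depends only on the samples outside $J$.

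Condition on those samples, and assume $\mathcal G$. The samples in $I$ are still independent and uniform. Each subspace in (5) is now fixed, and it satisfies

$$|I|-\dim U(S,J)\ge\frac w{1+\varepsilon/4}-\frac w{1+\varepsilon/2}\ge\frac{\varepsilon w}8\ge\frac w\Lambda .$$

Apply Lemma 7 with $\phi_i(u)=f_u(t_i)$ and $\|u\|_i=\|A_iu\|$. By Lemma 6 we may take $p=n\kappa$. The probability that both $\mathcal G$ and (5) hold is then at most

$$B^{34\Lambda^{21}w}\,2^w\,B^{-gw/(3r\Lambda)}=2^wB^{(34\Lambda^{21}-\Lambda^{22}/3)w}\le(2/B)^w .$$

For each $w$ there are at most $\Lambda(2d)^w$ choices of $j$, $J$ and $I$. So the probability that (4) holds for some $k$-sparse unit vector is at most

$$n^{-2}+\Lambda\sum_{w\ge1}(4d/B)^w\le2n^{-2}.$$

Since $B^{-(\Lambda+1)g}\ge\exp(-2\Lambda^{37})$, the theorem follows. □

## 6 Extension to the General Case

For $S\subseteq P$ with $2\le|S|\le k$, let $V_S$ be the real span of $S-S$. There are at most $n^k$ such spaces, each of dimension at most $k-1$.

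*Proof. (of Theorem 2)* The upper bound holds because $\|F\|\le\sqrt{dn}\le2n$. Let $K=\lfloor(1+\varepsilon/3)k\rfloor$, so that $d\ge(1+\varepsilon/3)K$. Apply Theorem 1 with sparsity $\min\{K,n\}$, and fix an $F$ with $\|Fc\|\ge\sigma\|c\|$ for all $K$-sparse $c$. Here $\sigma=\exp(-(3C\varepsilon^{-1}\ln n)^{37})$. Put $\tau=\sigma/(8n^2)$ and $\eta=\sigma^{21/\varepsilon}$.

Call a unit vector *spread* if at least $K$ of its entries have modulus at least $\tau$. A unit vector $v$ that is not spread lies within $\sqrt n\,\tau$ of a $K$-sparse vector. So $\|F\Theta v\|\ge\sigma/2-2n^{3/2}\tau\ge\sigma/4\ge\eta$ for every $\Theta$.

The spread unit vectors of $V_S$ contain an $\eta$-net of size at most $(3/\eta)^{k-1}$. If one of them has $\|F\Theta v\|\le\eta$, then some net point has $\|F\Theta v\|\le3n\eta$.

For a given net point, fix the phases outside $K$ of its large entries. Any two choices of the remaining phases that both give $\|F\Theta v\|\le3n\eta$ differ by at most $6n\eta/(\sigma\tau)$ in each entry. So this event has probability at most $(6n\eta/(\sigma\tau))^K$. Since $K\le2k$ and $K-k+1\ge\varepsilon k/3$, the total probability is at most

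$$n^k\Big(\frac3\eta\Big)^{k-1}\Big(\frac{6n\eta}{\sigma\tau}\Big)^K\le\sigma^{-6k}\eta^{\varepsilon k/3}=\sigma^k\le n^{-2}.\qquad\square$$

For volumes, a weak bound on the smallest singular value is enough, provided that few singular values are small. For sparse Gaussian matrices we can prove both facts.

*Proof. (of Theorem 3)* The hypotheses force $n$ to be large. Put

$$\gamma=\varepsilon/10,\qquad L=100\ln^2n,\qquad z=\gamma/L,\qquad\beta=\gamma z .$$

We may assume that $4k\le\gamma d/6$ and $\Delta\ge54L^3\gamma^{-3}\ln n$.

*The pattern.* Let $\Gamma(x)$ be the set of rows in which column $x$ has a Gaussian entry. With probability $1-O(1/n)$ the following hold.

(a) $(1-\gamma)\Delta\le|\Gamma(x)|\le(1+\gamma)\Delta$ for all $x$.

(b) Let $1\le w\le\gamma d/6$ be an integer, and let $\ell\in[0,1]^d$ have $\sum_i\ell_i\le w$. Then at most $\beta w$ columns satisfy $\sum_{i\in\Gamma(x)}\ell_i>\gamma\Delta$.

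Part (a) is Chernoff's bound. Suppose that (b) fails, and take $m=\lceil\beta w\rceil$ violating columns. Their total sum is maximized when $\ell$ is the indicator of $w$ rows. So some $w\times m$ submatrix has more than $\gamma\Delta m$ Gaussian entries, which is at least six times the expected number. For each $w$ this has probability at most $n^{m+w}2^{-\gamma\Delta m}\le n^{-2}$. We fix a pattern satisfying (a) and (b).

*The smallest singular value.* We claim that with probability $1-O(n^{-2})$,

$$\|Xv\|^2\ge\exp(-L)\qquad\text{for all unit vectors }v\in\textstyle\bigcup_SV_S.\tag{6}$$

Let $\phi_i(v)=\sqrt\Delta\,(Xv)_i$, and let $\|v\|_i$ be the norm of $v$ restricted to $\{x:i\in\Gamma(x)\}$. Then $\phi_i(v)\sim\mathcal N(0,\|v\|_i^2)$, so Lemma 7 applies with $H=1/p=n^{17}$. Except with probability $O(n^{-2})$, every $\phi_i$ has norm at most $n$.

Suppose that $v\in V_S$ violates (6), and let $J_a=\{i:\|v\|_i>n^{-21a}\}$. By (a), $J_1\ne\emptyset$. So some $1\le a\le\lceil\log_2n\rceil$ has $|J_{a+1}|\le2|J_a|$. Put $I=J_a$, $J=J_{a+1}$ and $w=|J|$. We define a subspace $U$ of dimension at most $w/4$ as follows.

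- If $w>\gamma d/6$, let $U=V_S$.
- Otherwise, let $U$ be the coordinate space of the columns with $\Gamma(x)\subseteq J$. By (a) and (b) there are at most $\beta w$ such columns. Every other entry of $v$ has modulus at most $n^{-21(a+1)}$.

In both cases $v$ lies within $n^{1/2-21(a+1)}$ of some $u\in U$. The failure of (6) gives $|\phi_i(v)|\le n^{-21(a+1)}$. So for $i\in I$ we have $|\phi_i(u)|\le n^{2-21(a+1)}$ and $\|u\|_i\ge n^{-21a}/2$.

The event of Lemma 7 therefore occurs for $U$ and $I$. Since $|I|-\dim U\ge w/4$, it has probability at most $2^wn^{-4w}$. There are at most $(2n^2)^w$ choices of $J$, $I$ and $U$. Summing over $w$ proves (6).

*The remaining singular values.* Fix an affinely independent $S$ with $|S|=j+1$. (For dependent sets both volumes vanish.) Let $V$ be an $n\times j$ matrix whose columns are an orthonormal basis of $V_S$, and denote its rows by $v_x$. If $Y=XV$ has singular values $\sigma_1,\dots,\sigma_j$, then $\mathrm{vol}(XS)/\mathrm{vol}(S)=\prod_a\sigma_a$.

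The rows $y_i$ of $Y$ are independent centred Gaussian vectors with covariances

$$\Sigma_i=\frac1\Delta\sum_{x:\,i\in\Gamma(x)}v_xv_x^t\ \preceq\ \frac1\Delta\,\mathrm{Id}.$$

For $\zeta>0$ let $G=(Y^tY+\zeta\,\mathrm{Id})^{-1}$ and $\ell_i=y_i^tGy_i$. Then $0\le\ell_i\le1$ and $\sum_i\ell_i=j-\zeta\,\mathrm{tr}\,G$. Gaussian integration by parts gives

$$\mathbb E\,\ell_i=\mathbb E\big[(1-\ell_i)\,\mathrm{tr}(\Sigma_iG)-y_i^tG\Sigma_iGy_i\big].$$

We sum over $i$. The subtracted terms total at most $\Delta^{-1}\mathrm{tr}(G^2Y^tY)\le\gamma\,\mathrm{tr}\,G$. The numbers $v_x^tGv_x$ lie in $[0,1/\zeta]$ and sum to $\mathrm{tr}\,G$. So (a) and (b) give

$$\sum_i(1-\ell_i)\,\mathrm{tr}(\Sigma_iG)=\sum_xv_x^tGv_x\cdot\frac1\Delta\sum_{i\in\Gamma(x)}(1-\ell_i)\ \ge\ (1-2\gamma)\,\mathrm{tr}\,G-\frac{\beta j}\zeta .$$

Rearranging,

$$\mathbb E\,\mathrm{tr}\,G\le\frac{j(1+\beta/\zeta)}{1-3\gamma+\zeta}\le\frac j{1-3\gamma+\zeta}+\frac{\beta j}{\zeta^2}.\tag{7}$$

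At $\zeta=z$ the first bound is at most $2j$. Integrating the second bound over $\zeta\ge z$ gives

$$\mathbb E\sum_a\ln(\sigma_a^2+z)\ge j\ln(1-3\gamma+z)-\beta j/z\ge-5\gamma j .$$

Let $\psi(\sigma)=\ln(\sigma^2+z)-2\gamma/(\sigma^2+z)$ and $\Psi=\sum_a\psi(\sigma_a)$. We have shown that $\mathbb E\Psi\ge-9\gamma j$.

Now $|\psi'|\le3L/\sqrt z$, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. So $\Psi$ is a $3L\sqrt{j/(z\Delta)}$-Lipschitz function of the underlying standard Gaussians. Similarly, $\|Y\|_F$ is $\Delta^{-1/2}$-Lipschitz and has mean at most $(1+\gamma)\sqrt j$. By Gaussian concentration,

$$\Psi\ge-10\gamma j\qquad\text{and}\qquad\|Y\|_F\le(1+2\gamma)\sqrt j,$$

except with probability $2n^{-3j}$. There are at most $n^{2j}$ sets of size $j+1$, so this holds for all $S$ with probability $1-O(1/n)$.

If $\sigma^2\ge\exp(-L)$ then $\ln\sigma^2\ge\psi(\sigma)$. Indeed, $\ln(1+z/\sigma^2)$ is at most $z/\sigma^2$ when $\sigma^2\ge z$ and at most $L$ otherwise. In both cases it is at most $2Lz/(\sigma^2+z)$. By (6) and the arithmetic–geometric mean inequality,

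$$(1-\varepsilon)^j\le\exp(-5\gamma j)\le\prod_a\sigma_a\le(1+2\gamma)^j\le(1+\varepsilon)^j.\qquad\square$$

## 7 Discussion

For fixed $\varepsilon$, random Fourier sampling with $(1+\varepsilon)k$ rows is quasi-polynomially conditioned on all $k$-sparse vectors. The main gap is between this bound and the polynomial loss that is necessary. We expect the truth to be $n^{O(1/\varepsilon)}$. Our proof gives no efficient decoder. It also does not cover samples restricted to the grid $\frac1n\mathbb Z$, even for prime $n$, because Lemma 6 is used at a much finer scale.

We have obtained volume distortion $1+\varepsilon$ for sparse Gaussian matrices, but not for Fourier sampling itself. Theorem 1 is the analogue of (6). What is missing is an analogue of (7) that holds for all supports at once.

**Conjecture.** For every $\varepsilon>0$ there is a constant $C$ with the following property. If $d\ge C(k+\ln^Cn)$, then with high probability every $s\times s$ principal minor of $F^*F/d$ with $s\le k$ is at least $(1-\varepsilon)^s$.

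## Appendix

### Concentration Bounds

Section 6 uses the following standard facts. Let $Z$ be a sum of independent indicators, with mean $\mu$. Then $\Pr[|Z-\mu|>\gamma\mu]\le2\exp(-\gamma^2\mu/3)$ for $0<\gamma<1$, and $\Pr[Z\ge a]\le2^{-a}$ for $a\ge6\mu$. A $\lambda$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $a$ in a given direction with probability at most $\exp(-a^2/(2\lambda^2))$.

### Lower Bounds by Counting

**Proposition 1.** *Let $2\le k\le n$ and $h=\lfloor k/2\rfloor$, and let $\Phi$ be a $d\times n$ matrix.*

*(a) If all entries are $\pm1$ and $d<h\ln(n/h)/\ln(h+1)$, then $\Phi$ maps some set of at most $k$ standard basis vectors to an affinely dependent set.*

*(b) If all entries have modulus at most $1$, then some nonzero $k$-sparse $c\in\{0,\pm1\}^n$ satisfies $\|\Phi c\|_\infty\le3k\,(h/n)^{h/(2d)}$.*

*Proof.* Consider the $\binom nh\ge(n/h)^h$ sums of $h$ distinct columns. In (a) they take at most $(h+1)^d$ values, so two of them coincide. Their difference is a nontrivial relation among at most $k$ columns, with coefficients that sum to zero.

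In (b) put $Q=(n/h)^{h/(2d)}$. If $Q\le2$, any basis vector will do. Otherwise, cut $[-h,h]$ into $\lceil Q\rceil-1\ge Q/2$ equal intervals. This divides $[-h,h]^{2d}$ into fewer than $\binom nh$ cells, so two sums share a cell. Each entry of their difference has modulus at most $4\sqrt2\,h/Q\le3k/Q$. □
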